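# MINIMIZATION OF AN ALMOST-CONVEX AND QUASI-CONCAVE FUNCTION OVER A POLYTOPE IN STRONGLY QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a deterministic algorithm that exactly minimizes an almost-convex and quasi-concave function over a polytope with $m$ linear constraints in $m^{O(\log m)}$ arithmetic operations and comparisons of function values. The constraints may have arbitrary real coefficients and may be degenerate. The function need not be continuous or defined outside the polytope. For each fixed $\varepsilon>0$, a variant uses polynomially many comparisons of function values and $2^{O(m^\varepsilon)}$ other operations.*

## 1. INTRODUCTION

We study the minimization of an almost-convex and quasi-concave function $f$ over a bounded polyhedron given by $m\ge n$ inequalities in $R^n$. Tuan and Duong [21, Theorem 7] proved that a method of dual simplex type solves this problem in finitely many steps, if $f$ is continuous and has both properties on all of $R^n$. Their proof gives the bound $\binom mn$. Their pivot rule is Bland's, which can take exponentially many steps [1].

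Our main result, Theorem 13, replaces finiteness by the bound $m^{O(\log m)}$ on all operations. It also removes continuity and every assumption on $f$ outside the feasible set. Like the method of [21], ours only compares values of $f$, but it is not a pivoting method.

Vertex methods for such objectives go back to Martos [13]. The best running times known to us that depend only on $m$ and $n$ are those of the randomized pivot rules of Kalai [9] and Matoušek, Sharir and Welzl [14], refined in [8]. For $m=2n$ these bounds are exponential in $\sqrt n$. The bounds for the ellipsoid method [7] and for comparison-based descent [19], [22] depend on the length of the data or on an accuracy. For an unknown *linear* objective, polynomially many sign queries suffice if computing time is unrestricted [10].

Linear programming has recently been solved in strongly polynomial time by OpenAI [17], with an improved bound in [12]. For an explicitly given linear or linear fractional objective those algorithms are faster than ours. They take the coefficients of the objective as input, whereas our level hyperplanes are unknown and may turn as the level changes. We do not obtain a polynomial running time.

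The main new step is a search procedure that receives only one index, chosen by an opponent, in answer to each query. Recent algorithms for games and contractions [16], [20], [5] also search recursively, but they receive information on every coordinate. Our balanced queries are related to those of [3]. From [17], as described in [12], we take the idea of collecting minors as units of scale and bounding their number by counting polynomials. Other tools are credited where they appear.

Section 2 collects basic facts. Section 3 treats the search procedure, Section 4 the minimization problem, and Section 5 gives examples.

## 2. PRELIMINARIES

**Definition 1.** A function $f$ on a convex set is *almost-convex and quasi-concave* if, whenever $f(x)\le f(y)$ and $0<\lambda<1$,
$$f(x)\le f(\lambda x+(1-\lambda)y)\le f(y),$$
and the second inequality is strict when $f(x)<f(y)$.

A *comparison* tells whether $f(x)<f(y)$. An *operation* is an addition, subtraction, multiplication, division or order test on real numbers, or a bit operation.

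It is convenient to work with cones. All index sets $I$ have at most $N$ elements, where $N\ge2$. We write $\sigma(x)=\sum_i x_i$. For a subspace $W\subset R^I$, let $C(W)$ be the set of its nonzero nonnegative vectors.

**Definition 2.** A *conic program* $(W,F)$ asks for a minimizer of a function $F:C(W)\to R$ that is invariant under positive scaling and satisfies
$$F(x)\le F(y)\ \Longrightarrow\ F(x)\le F(x+y)\le F(y), \tag{1}$$
the last inequality being strict when $F(x)<F(y)$. A point $v\in C(W)$ is a *vertex* if its first nonzero coordinate is 1 and every vector of $W$ supported in $\operatorname{supp}v$ is a multiple of $v$.

If a linear map $E$ sends $C(W')$ into $C(W)$, then $(W',F\circ E)$ is again a conic program.

**Theorem 1.** *Let $y\in W$ be strictly positive and not a minimizer of $F$. There is $c\in W$ with $\|c\|_\infty=1$ and $\langle c,y\rangle=0$ such that, for $x\in C(W)$,*
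$$F(x)<F(y)\Rightarrow\langle c,x\rangle\le0,\qquad F(x)\ge F(y)\Rightarrow\langle c,x\rangle\ge0. \tag{2}$$
*For any integer $S\ge 2$, a dyadic vector $\hat c\in[-1,1]^I$ with $\|\hat c-c\|_\infty\le1/S$ can be found by $O(N\log S)$ comparisons.*

*Proof.* By (1), the sets $\{F<F(y)\}$ and $\{F\ge F(y)\}$ are disjoint nonempty convex cones. Separating them in $W$ gives (2). If $F(z)<F(y)$, then $F(y+\tau z)<F(y)$ for all $\tau>0$. Hence $\langle c,y\rangle\le0$, and equality follows from (2).

Let $\Pi$ be the orthogonal projection onto $W$. If $\|d\|_2\le2$, then $y+\frac13(\min_jy_j)\Pi d$ lies in $C(W)$. Comparing this point with $y$ establishes one of the inequalities $\langle c,d\rangle\le0$, $\langle c,d\rangle\ge0$.

We now proceed as in [22]. The unit vectors $e_j$ give signs $s_j$ with $s_jc_j=|c_j|$. The vectors $s_je_j-s_le_l$ locate an index $l$ with $|c_l|=1$. Bisection on $\theta\in[0,1]$, using $s_je_j-\theta s_le_l$, approximates each $|c_j|$. ∎

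**Definition 3.** Let $M$ be a real matrix with at most $N$ rows and at most $N$ columns. A subspace is *derived from* $M$ if it has the form $\{(Mz)_I:(Mz)_J=0\}$.

This class is closed under deleting a coordinate and under requiring a coordinate to vanish.

**Theorem 2.** *From $x\in C(W)$ one can find a vertex $v$ with $F(v)\le F(x)$ by $N^{O(1)}$ operations and comparisons. If $W$ is derived from $M$, each nonzero coordinate of a vertex is, up to sign, a ratio of two minors of $M$.*

*Proof.* If $x$ is not a multiple of a vertex, there is a nonzero $d\in W$ supported in $\operatorname{supp}x$ with $\sigma(d)=0$. The line $x+Rd$ meets $C(W)$ in a segment whose ends have smaller support. By (1), one end is at least as good as $x$. We move there and repeat.

Let $v$ be a vertex with $v_{i_0}=1$. Let $B$ index a basis of the rows of $M$ in $J\cup(I\setminus\operatorname{supp}v)$. The row $M_{i_0}$ is outside their span, whereas $M_i-v_iM_{i_0}$ is inside it. Choose columns on which the rows $B\cup\{i_0\}$ have nonzero determinant. Replacing row $i_0$ by row $i$ multiplies this determinant by $v_i$. ∎

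The next statement is a form of the counting bound of [17]. We include a proof.

**Theorem 3.** *Let $\rho_1,\dots,\rho_k>0$ be, up to sign, ratios of minors of $M$. Suppose that each $\rho_l$ differs by a factor greater than 2 from every product $\prod_{j<l}\rho_j^{\alpha_j}$ with $\alpha_j\in\{-1,0,1\}$. Then $k=O(N^2\log N)$.*

*Proof.* The $2^k$ products of subsets of the $\rho_l$ differ pairwise by factors greater than 2. Therefore the $2^{2^k}$ sums of subsets of these products are distinct.

Multiply every sum by the product of the $k$ denominators. It becomes the value of an integer polynomial in the entries of $M$, of degree at most $k$ in each entry, with coefficients bounded by $2^kN!^k$. Counting such polynomials gives
$$2^{2^k}\le(2^{k+1}N!^k+1)^{(k+1)^{N^2}}.$$
Taking logarithms twice proves the assertion. ∎

## 3. SEARCHING WITH ONE INDEX PER QUERY

### 3.1. Problem setting

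Let $Q$ be a positive integer with $\log Q$ bounded by a fixed polynomial in $N$. An unknown vector
$$\xi\in(\{-Q,\dots,Q\}\cup\{-\infty\})^I$$
has at least one finite entry.

**Definition 4.** An index $i$ is *$h$-beaten at* $p\in Z^I$ if $\xi_i=-\infty$, or if at least $h$ indices $j$ satisfy $\xi_j-p_j>\xi_i-p_i$.

An oracle answers each query $p$ with an index. We want a procedure that stops whatever the answers are. If every answer is 1-beaten, it must return an index with $\xi_i=-\infty$. We fix an integer $K$ with $2\le K\le N$ and show how to obtain a $Kh$-beaten index from $h$-beaten ones.

### 3.2. Theoretical background

Fix positive integers $k$ and $D$, and put $\Lambda=\lceil\log_2(N(D+1))\rceil$.

**Definition 5.** A *sample for* $i\in I$ is a sequence $s=((j_0,t_0),\dots,(j_k,t_k))$ of elements of $I\times\{0,\dots,D\}$ with $(j_0,t_0)=(i,0)$. Its *height* at $w\in\{0,\dots,D\}^I$ is
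$$\varphi_s(w)=\max\{0,\ \max_l(t_l-w_{j_l})\}.$$
It *names* the index $a$ at $w$ if $j_l=a$ and $t_l-w_a=\varphi_s(w)$ for some $l$.

Given a nonempty set $\mathcal S_i$ of samples for each $i\in I$, put
$$\Phi(w)=\sum_{i\in I}\frac1{|\mathcal S_i|}\sum_{s\in\mathcal S_i}\varphi_s(w)+\frac{\sigma(w)}{2N}.$$

**Theorem 4.** *Let $w$ minimize $\Phi$ over $\{0,\dots,D\}^I$, and let $a\in I$. If $\theta_i$ is the fraction of $\mathcal S_i$ that names $a$ at $w$, then $\sum_i\theta_i\ge1/(2N)$.*

*Proof.* Suppose $w_a>0$. Lowering $w_a$ by 1 raises by 1 the height of each sample that names $a$. By integrality it leaves the other heights unchanged. So $\Phi$ changes by $\sum_i\theta_i-1/(2N)$, and this is nonnegative.

Suppose $w_a=0$. Raise by 1 every coordinate of $w$ that is below $D$. Each positive height falls by 1, zero heights stay zero, and the last term of $\Phi$ grows by at most $1/2$. Hence at most half of $\mathcal S_a$ has positive height at $w$. The other samples of $\mathcal S_a$ name $a$ through their pair $(a,0)$. Thus $\theta_a\ge1/2$. ∎

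A *deletion* removes from all the sets $\mathcal S_i$ the samples that name a given index at a given point.

**Theorem 5.** *Suppose the sets $\mathcal S_i$ are nonempty and arise from the sets of all samples by at most $T$ deletions, where $T\ge1$. Then a minimizer of $\Phi$ can be found in $(NkT\Lambda)^{O(k)}$ operations.*

*Proof.* For two points $w,w'$ let $w^+$ and $w^-$ be their midpoint rounded up and down, and let $\mu=(\varphi_s(w)+\varphi_s(w'))/2$. Then $\varphi_s(w^+)\le\lfloor\mu\rfloor$ and $\varphi_s(w^-)\le\lceil\mu\rceil$. Consequently
$$\Phi(w^+)+\Phi(w^-)\le\Phi(w)+\Phi(w').$$
A function on an integer box with this property is called $L^\natural$-convex. It can be minimized with a number of evaluations and operations polynomial in the dimension and in the logarithm of the side of the box [15, Section 10.3]. It remains to evaluate $\Phi$.

Enumerate the at most $N^{k+1}$ sequences $(j_0,\dots,j_k)$. For each of them, survival of a sample is a Boolean combination of inequalities $t_l-t_{l'}\ge d$, where $t_0=0$. The height is the number of integers $t_{k+1}\ge1$ such that $t_l-t_{k+1}\ge w_{j_l}$ for some $l\le k$. So it suffices to count the integer points of $[0,2^\Lambda)^{k+1}$ satisfying a Boolean combination of $X=O(Tk^2)$ difference inequalities, including the bounds on the variables.

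Fix the lowest $b$ bits of all variables. If $t=2^b\bar t+u$ and $t'=2^b\bar t'+u'$, then $t-t'\ge d$ becomes
$$\bar t-\bar t'\ge\lceil(d-u+u')/2^b\rceil.$$
Since $|u-u'|<2^b$, the right side is determined by the position of the vector of low parts relative to two hyperplanes. An arrangement of $2X$ hyperplanes in $R^{k+1}$ has $(2X)^{O(k)}$ cells. So only $(2X)^{O(k)}$ different residual systems occur for each $b$.

For $b=0,\dots,\Lambda$ we list these systems with their multiplicities, trying all $2^{k+1}$ choices of the next bits. At $b=\Lambda$ we add the multiplicities of the systems satisfied by zero. ∎

### 3.3. ALGORITHM 1

The input is a point $q\in Z^I$ and a bound $D\ge1$ on the differences between finite entries of $\xi-q$.

**Initialization.** Let $k$ be the least positive multiple of $K$ with $2^{k/K}>2N^2k\Lambda$, and put $T=2N^2k\Lambda$. Let $\mathcal S_i$ consist of all samples for $i$.

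**Iteration.** Find a minimizer $w$ of $\Phi$ and query $q+w$. Let $a$ be the answer. Delete all samples that name $a$ at $w$. If some $\mathcal S_i$ is now empty, return such an $i$. Otherwise repeat.

**Theorem 6.** *Algorithm 1 stops after at most $T$ queries. If every answer is $h$-beaten at its query, the output is $Kh$-beaten at $q$.*

*Proof.* Initially $\prod_i|\mathcal S_i|\le2^{Nk\Lambda}$. By Theorem 4, each iteration multiplies this product by at most $e^{-1/(2N)}$. After $T$ iterations it would be less than 1, which proves the first assertion.

Let $i$ be an index that is not $Kh$-beaten at $q$. We show that $\mathcal S_i$ never becomes empty. The entry $\xi_i$ is finite. Put
$$t(j)=(\xi_j-q_j)-(\xi_i-q_i),\qquad U=\{i\}\cup\{j:t(j)>0\}.$$
Then $|U|\le Kh$. Keeping the run of the algorithm fixed, draw $j_1,\dots,j_k$ independently and uniformly from $U$. Let $s$ be the sample for $i$ with pairs $(j_l,t(j_l))$.

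Consider a query $q+w$ with answer $a$. The sample can name $a$ only if $a\in U$ and $t(a)\ge w_a$. In that case at least $h$ indices $j$ satisfy
$$t(j)-w_j>t(a)-w_a\ge0.$$
Because $w\ge0$, all of them belong to $U$. If any of them is drawn, $s$ does not name $a$. So $s$ names $a$ with probability at most $(1-1/K)^k\le2^{-k/K}<1/T$. There are at most $T$ queries, hence some sample for $i$ survives them all. ∎

**Theorem 7.** *The problem of Section 3.1 can be solved with $N^{O(\log N/\log K)}$ queries and $N^{O(K\log N)}$ operations. All queries lie in $\{0,\dots,4NQ\}^I$.*

*Proof.* Nest $\lceil\log_KN\rceil$ copies of Algorithm 1. Each copy answers the queries of the preceding one, and the oracle answers the last. The first copy has $q=0$ and $D=2Q$.

If a copy has input in $\{0,\dots,D-2Q\}^I$, its queries lie in $\{0,\dots,2D-2Q\}^I$. So we may double $D$ at each level, and the stated range follows.

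By Theorem 6 the final output is $N$-beaten, so its entry is $-\infty$. At every level $\Lambda$ and $T$ are $N^{O(1)}$, and $k=O(K\log N)$. Theorems 5 and 6 give the bounds. ∎

## 4. ALMOST-CONVEX AND QUASI-CONCAVE PROGRAMS OVER POLYTOPES

### 4.1. Problem setting

Our problem is
$$(P)\qquad \min\{f(x):x\in P\},\qquad P=\{x\in R^n:\langle a^j,x\rangle+b_j\le0,\ j=1,\dots,m\}.$$
Here $m\ge\max\{n,2\}$, the set $P$ is bounded and possibly empty, and $f:P\to R$ is almost-convex and quasi-concave. The function is accessible only through comparisons at points of $P$.

We first solve conic programs. The vector $\xi$ of Section 3 will encode the orders of magnitude of the coordinates of a vertex. An entry $-\infty$ then identifies a constraint that is tight at that vertex.

### 4.2. Theoretical background

The oracle comes from a perceptron iteration, used in the manner of Chubanov [4] to detect a small coordinate.

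**Theorem 8.** *Given a conic program $(W,F)$ and a positive vector $\pi\in R^I$, one can find, by $N^{O(1)}$ operations and comparisons, an index $i$ and a possibly empty list $Y$ of points of $C(W)$ with the following property. If $z\in C(W)$ and $F(z)<F(y)$ for all $y\in Y$, then*
$$z_i/\pi_i<\tfrac14\max_j z_j/\pi_j. \tag{3}$$

*Proof.* After rescaling the coordinates we may take $\pi=\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $W$, and put $\delta=1/(8N^2)$ and $S=2^{22}N^5$. Starting from $u=0$, perform $S$ steps. In each step compute $y=\Pi u$ and proceed as follows.

a) If $y_j\le\delta\sigma(y)$ for some $j$, choose such a $j$ and add $e_j-\delta\mathbf 1$ to $u$.

b) Otherwise, summing the inequalities $y_j>\delta\sigma(y)$ shows that $\sigma(y)>0$, so $y>0$. Append $y$ to $Y$, run the procedure of Theorem 1 at $y$, and subtract its output $\hat c^y$ from $u$.

Let $\nu_j$ count the steps a) with index $j$, and let $\nu=\sum_j\nu_j$. Return an index $i$ with the largest $\nu_i$.

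Suppose that $z$ is as in the statement. Then no point of $Y$ is a minimizer, so the vectors $c^y$ of Theorem 1 exist. Every increment $d$ of $u$ has $\|d\|_2^2\le N$. In step a) we have $\langle y,d\rangle\le0$. In step b),
$$\langle y,d\rangle=\langle y,c^y-\hat c^y\rangle\le\|y\|_1/S\le N.$$
Hence at the end $\|\Pi u\|_2^2\le3NS$. For $x\in C(W)$ with $\sigma(x)=1$, expanding $\langle u,x\rangle=\langle\Pi u,x\rangle$ gives
$$\sum_j\nu_j(x_j-\delta)-\sum_{y\in Y}\langle c^y,x\rangle\le\sqrt{3NS}+1\le\frac{\delta S}{80}. \tag{4}$$

We claim that $\nu\ge S/10$. This is clear if $Y$ is empty. Otherwise let $y^*$ be a best point of $Y$, scaled so that $\sigma(y^*)=1$, and let $c^*$ be its vector from Theorem 1. Put
$$x^*=y^*-\frac\delta2\frac{c^*}{\|c^*\|_2}.$$
For each $y\in Y$, the point $x'=x^*+\frac\delta4c^y/\|c^y\|_2$ is positive and satisfies $\langle c^*,x'\rangle<0$. By (2), $F(x')<F(y^*)\le F(y)$, and so $\langle c^y,x'\rangle\le0$. Therefore $\langle c^y,x^*\rangle\le-\delta/4$. Since $x^*>0$ and $\sigma(x^*)\le2$, inequality (4) at $x^*/\sigma(x^*)$ yields
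$$-\delta\nu+(S-\nu)\delta/8\le\delta S/80,$$
which is the claim.

Finally scale $z$ so that $\sigma(z)=1$. All $\langle c^y,z\rangle$ are nonpositive, so (4) gives $\nu_iz_i\le\delta\nu+\delta S/80\le9\delta\nu/8$. As $\nu_i\ge\nu/N$, we obtain $z_i\le9/(64N)<\frac14\max_jz_j$. ∎

We must now translate an integer query $p$ into a real vector $\pi$, at a cost independent of the magnitudes of the data. For positive $g=(g_1,\dots,g_r)$ and $\beta\in Z^r$, write $g^\beta=\prod_lg_l^{\beta_l}$. We use two polynomial-time algorithms from [11].

- For rational $\theta\in R^r$ and rational $0<\eta<1$, one finds an integer $s$ with $1\le s\le2^{r^2}\eta^{-r}$ and $z\in Z^r$ with $\|s\theta-z\|_\infty\le\eta$.
- For a rational lattice of rank $r$, one finds a basis whose product of Euclidean lengths is at most $2^{r^2}$ times the determinant of the lattice.

The next theorem is that of Frank and Tardos [6], applied to logarithms.

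**Theorem 9.** *Given $g$ and an integer $B\ge2$, one can find in $(r\log B)^{O(1)}$ operations a vector $\omega\in Z^r$, of binary length $(r\log B)^{O(1)}$, such that $\langle\beta,\omega\rangle$ and $g^\beta-1$ have the same sign for all $\beta\in Z^r$ with $\|\beta\|_1\le B$.*

*Proof.* We recall the construction to show that no logarithm has to be computed. Let $\gamma=\log g$. If $\gamma=0$, take $\omega=0$. Otherwise let $\theta=\gamma/\|\gamma\|_\infty$. An entry of $\theta$ is compared with a dyadic fraction by comparing two powers, computed by repeated squaring. We can therefore approximate $\theta$ by bisection and apply the first algorithm above with $\eta=1/(4B)$. This gives $s$ and $z$ with $\|s\theta-z\|_\infty\le1/(2B)$.

The vector $\gamma'=s\gamma-\|\gamma\|_\infty z$ has smaller support than $\gamma$, and the numbers $e^{\gamma'_l}$ are monomials in $g$. For $\|\beta\|_1\le B$, the sign of $\langle\beta,\gamma\rangle$ is that of $\langle\beta,z\rangle$ if the latter is nonzero, and that of $\langle\beta,\gamma'\rangle$ otherwise. Find $\omega'$ for $\gamma'$ recursively and put $\omega=(B\|\omega'\|_\infty+1)z+\omega'$. ∎

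In the following theorem it is essential that $H$ does not depend on $\omega$.

**Theorem 10.** *There are a bound $H=2^{r^{O(1)}}$ and a polynomial-time algorithm with the following property. Given $\omega\in Z^r\setminus\{0\}$ and an integer $t$ with $|t|\le2\|\omega\|_1$, it finds $\beta\in Z^r$ with $\|\beta\|_\infty\le H$ and*
$$t\le\langle\beta,\omega\rangle\le\min\{\langle\alpha,\omega\rangle:\ \alpha\in\{-2,\dots,2\}^r,\ \langle\alpha,\omega\rangle\ge t\}.$$

*Proof.* Write $[z]=\langle z,\omega\rangle$, and let $\alpha$ attain the minimum. We produce candidates $\beta$ with $[\beta]\ge t$ and return one of least value. Call a candidate *good* if $[\beta]\le[\alpha]$.

We keep a vector $e\in Z^r$, with $u=[e]>0$, such that
$$\text{either a good candidate has been produced, or }[\alpha]-t\le u. \tag{5}$$
Initially $e=4\operatorname{sign}\omega$, and $e$ is also the first candidate. Put $G=6r2^{r^2}$, and let $\lfloor\cdot\rceil$ denote a nearest integer.

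*One stage.* Embed $Z^r$ by $z\mapsto\tilde z=(z,[z]/u)$ and compute a basis $\tilde z^1,\dots,\tilde z^r$ by the second algorithm above. Cramer's rule and Hadamard's inequality show that, for all real $x_l$,
$$|x_l|\,\|\tilde z^l\|\le2^{r^2}\Big\|\sum_jx_j\tilde z^j\Big\|. \tag{6}$$
Let $\sum\eta_l\tilde z^l$ be the orthogonal projection of $(0,t/u)$ onto the span of the basis. Following [2], put $\beta'=\sum\lfloor\eta_l\rceil z^l$. Write $\alpha-\beta'=\sum d_lz^l$, and call $z^l$ *short* if $\|\tilde z^l\|\le G$.

Suppose that no good candidate has been produced. Then $\|\tilde\alpha-(0,t/u)\|\le3r$ by (5). Rounding $\eta_l$ at most doubles its distance from any integer, so (6) gives $|d_l|\,\|\tilde z^l\|\le G$. Thus $|d_l|\le G$, and $d_l=0$ unless $z^l$ is short. Also
$$\|\tilde\beta'-(0,t/u)\|\le2rG. \tag{7}$$
We may therefore stop if (7) fails.

Otherwise, among $0$ and the vectors $\pm(z^l-\lfloor[z^l]/u\rceil e)$ with $z^l$ short, choose $e'$ with the largest value $u'=[e']$. Then $0\le u'\le u/2$. Under our supposition, $[\alpha]$ is within $rGu'$ of the progression $[\beta']+uZ$.

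Let $\mu$ be the least integer with $[\beta']+\mu u+rGu'\ge t$. Let $\lambda$ be the least integer $\ge-rG$ with $[\beta']+\mu u+\lambda u'\ge t$. Produce the candidate $\beta'+\mu e+\lambda e'$.

Under the same supposition, minimality of $\mu$ gives $[\alpha]\ge[\beta']+\mu u-rGu'$. So if $\lambda=-rG$ the candidate is good, and we stop. If $\lambda>-rG$, then $u'>0$ and the candidate has value less than $t+u'$. Hence (5) holds for $e'$, with which we begin the next stage.

*Number of stages.* Let $V$ be the set of nonzero numbers $|[z]|$ with $z\in Z^r$ and $\|z\|_\infty\le G$. It meets only $O(r\log(rG))$ intervals $[2^j,2^{j+1})$, by an argument of Goemans (see [18]). Indeed, if it meets $2J$ of them, we can select $J$ elements with successive ratios greater than 2. Their subset sums are distinct, so $2^J\le(2JG+1)^r$.

In a stage that does not stop, $e'$ comes from a short vector $z^l$. Either $u'=|[z^l]|$, or $u/2\le|[z^l]|\le Gu$. So one of $u,u'$ is within a factor $G$ of an element of $V$. Since $u$ is at least halved in each stage, there are $O(r\log(rG)\log G)=r^{O(1)}$ stages.

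Finally, $\|e'\|_\infty\le G+(G+1)\|e\|_\infty$, and (7) bounds $\|\beta'\|_\infty$ and $|\mu|$ by $4rG$. Also $|\lambda|\le rG$. This gives the bound $H$. ∎

Given a list $g$ with $g_1=2$, compute $\omega$ by Theorem 9 with $B=r(NH+2)$. Then $\omega\neq0$. Put $Q=\|\omega\|_1$.

**Definition 6.** A nonzero vector $v\ge0$ is *measured* if each nonzero coordinate satisfies $\frac12\le v_i/g^{\alpha^i}\le2$ for some $\alpha^i\in\{-1,0,1\}^r$. Fixing such exponents, we define its *code* $\xi$ by $\xi_i=\langle\alpha^i,\omega\rangle$ if $v_i>0$, and $\xi_i=-\infty$ otherwise.

**Theorem 11.** *Given $p\in\{0,\dots,4NQ\}^I$, one can find in $(Nr)^{O(1)}$ operations a positive vector $\pi$ with the following property. If $v$ is measured with code $\xi$, and $i$ maximizes $\xi_i-p_i$, then $v_i/\pi_i\ge\frac14\max_jv_j/\pi_j$.*

*Proof.* For every pair $i\ne j$ with $p_i-p_j\le2Q$, apply Theorem 10 with $t=\max\{p_i-p_j,-2Q\}$ and call the result $\beta^{ij}$. Consider the system
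$$\pi_i\le g^{\beta^{ij}}\pi_j$$
over these pairs. The sum $\beta$ of the exponents around a simple cycle has $\langle\beta,\omega\rangle\ge0$ and $\|\beta\|_1\le B$, so $g^\beta\ge1$. A shortest path computation, in multiplicative form, therefore gives a positive solution.

Let $i$ maximize $\xi_i-p_i$, and let $j\neq i$ have $v_j>0$. Then $p_i-p_j\le\langle\alpha^i-\alpha^j,\omega\rangle$, and the right side lies in $[-2Q,2Q]$. So $\beta^{ij}$ is defined and $\langle\beta^{ij},\omega\rangle\le\langle\alpha^i-\alpha^j,\omega\rangle$. By Theorem 9,
$$\pi_i/\pi_j\le g^{\beta^{ij}}\le g^{\alpha^i-\alpha^j}\le4v_i/v_j.\qquad ∎$$

### 4.3. ALGORITHM 2

The input is a conic program $(W,F)$, with $W$ derived from $M$, and a strictly positive $x^0\in W$.

**Initialization.** Set $g=(2)$. This list is shared by all recursive calls.

**Step 1.** If $\dim W=1$, return the vertex proportional to $x^0$.

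**Step 2.** Put $W'=W$ and record $x^0$. While $\dim W'\ge2$, do the following.

a) Run the search of Theorem 7 on the coordinates of $W'$. To answer a query $p$, compute $\pi$ by Theorem 11 and apply Theorem 8 to $(W',F)$. Give its index as the answer and record the points of its list.

b) If the search returns $i$, impose $x_i=0$ on $W'$ and delete this coordinate.

If the final $W'$ is spanned by a nonnegative vector, record that vector too. Recorded points are regarded as points of $W$. Apply Theorem 2 to the best one, obtaining a vertex $v$.

**Step 3.** Let $Z=\{i:v_i=0\}$ and $W_Z=\{x_Z:x\in W\}$. Choose a matrix $L$ that maps $W_Z$ into $W$ with $(Lx)_Z=x$. Put
$$Ex=Lx+\lambda\sigma(x)v,\qquad\lambda=\max_{i\notin Z,\ j\in Z}|L_{ij}|/v_i.$$
Apply Steps 1–4 recursively to $(W_Z,F\circ E)$ and $x^0_Z$. Let $u$ be the result.

**Step 4.** If $F(Eu)\ge F(v)$, return $v$. Otherwise apply Theorem 2 to $Eu$ and append the nonzero coordinates of the resulting vertex to $g$. Abandon all current calls and restart from Step 1 on the original input, keeping $g$.

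**Notes.**

1) The projection $W\to W_Z$ has kernel $Rv$, so each recursive call lowers the dimension by 1. The choice of $\lambda$ ensures that $E$ maps $C(W_Z)$ into $C(W)$.

2) The algorithm never has to test whether a vertex is measured.

**Theorem 12.** *Algorithm 2 returns a vertex minimizing $F$, after $N^{O(\log N/\log K)}$ comparisons and $N^{O(K\log N)}$ operations.*

*Proof.* We first show that the vertex $v$ of Step 2 satisfies
$$F(v)\le F(v')\quad\text{for every measured vertex }v'. \tag{8}$$
Otherwise some measured vertex $v'$ is strictly better than every recorded point. Suppose that $v'\in W'$ when a search begins. Each answer satisfies (3) with $z=v'$. By Theorem 11 it is therefore 1-beaten for the code of $v'$. By Theorem 7 the returned index has $v'_i=0$, so $v'$ remains in $W'$. Thus the final $W'$ is spanned by $v'$, and a positive multiple of $v'$ is recorded. This contradiction proves (8).

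Next we prove, by induction on the dimension, that a returned vertex is optimal. Step 1 is clear. Suppose $z\in C(W)$ and $F(z)<F(v)$. Then $z_Z\ne0$, and $Ez_Z=z+\mu v$ for some real $\mu$.

- If $\mu\ge0$, the strict inequality in (1) gives $F(Ez_Z)<F(v)$.
- If $\mu<0$, then $z=Ez_Z+|\mu|v$. So $\min\{F(Ez_Z),F(v)\}\le F(z)$, and again $F(Ez_Z)<F(v)$.

By induction $u$ minimizes $F\circ E$. Hence $F(Eu)<F(v)$, and $v$ is not returned.

At a restart, the new vertex is strictly better than $v$. By (8) it is not measured, so one of its nonzero coordinates differs by a factor greater than 2 from every $g^\alpha$ with $\alpha\in\{-1,0,1\}^r$. Select such a coordinate at each restart. All subspaces in the recursion are derived from $M$, so Theorems 2 and 3 apply to the selected sequence. There are therefore $O(N^2\log N)$ restarts. Consequently $r=O(N^3\log N)$ and $\log Q=N^{O(1)}$ throughout.

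Between restarts there are at most $N$ recursive calls, each with at most $N$ searches. The bounds follow from Theorems 7, 8, 9 and 11. ∎

We now prove the main result.

**Theorem 13.** *Let $(P)$ be as in Section 4.1, and let $K$ be an integer with $2\le K\le m$. There is a deterministic algorithm that either shows that $P$ is empty or finds a vertex of $P$ minimizing $f$, using*
$$m^{O(\log m/\log K)}\ \text{comparisons and}\ \ m^{O(K\log m)}\ \text{operations}.$$
*If the $a^j$ and $b_j$ are integral, all numbers used can be kept of length polynomial in the input length.*

*In particular, $K=2$ gives the total bound $m^{O(\log m)}$. For fixed $0<\varepsilon\le1$, the choice $K=\lceil m^{\varepsilon/2}\rceil$ gives $m^{O(1/\varepsilon)}$ comparisons and $2^{O(m^\varepsilon)}$ operations.*

*Proof.* Put $N=m+2$ and
$$W=\{((-\langle a^j,x\rangle-b_j\tau)_{j\le m},\ \tau):x\in R^n,\ \tau\in R\}.$$

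*A starting point.* We find a nonnegative vector of $W$ with maximum support. The subspace $\{(y+t\mathbf 1,t):y\in W,\ t\in R\}$ contains the positive vector $\mathbf 1$. On its cone, the last coordinate divided by the sum of all coordinates satisfies (1). Its minimum is zero exactly when $C(W)\ne\emptyset$. So Algorithm 2 either shows that $C(W)$ is empty or finds $y\in C(W)$.

In the latter case, treat in the same way the projection of $W$ onto the zero coordinates of $y$, if there are any. Lift its nonnegative vector of maximum support to $W$ and add a sufficiently large multiple of $y$. The result has maximum support, because nonnegative vectors project to nonnegative vectors. This takes at most $N$ runs of Algorithm 2 and does not involve $f$.

*Minimization.* The set $P$ is empty exactly when the maximum support omits $\tau$. Suppose it is nonempty. Since $P$ is bounded, only $x=0$ satisfies $\langle a^j,x\rangle\le0$ for all $j$. So each point of $C(W)$ determines $(x,\tau)$, and $\tau>0$.

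The function $F=f(x/\tau)$ satisfies (1), since sums in $C(W)$ correspond to proper convex combinations in $P$. Vertices of $C(W)$ correspond to vertices of $P$. We impose zero on the coordinates outside the maximum support, delete them, and apply Theorem 12.

*Length of the numbers.* Let the data be integers of at most $\ell$ bits, and write rationals in lowest terms. The integers in the searches, the vector $\omega$, the exponents $\beta$ and the vectors $u$ of Theorem 8 have $m^{O(1)}$ bits. The entries of $g$, other than 2, are ratios of minors up to sign. Every other number can be obtained from these and the input by polynomially many arithmetic operations. So there is a polynomial $\kappa$ such that all lengths are at most $2^{\kappa(m)}\ell$.

If $\ell>2^{\kappa(m)}$, this is at most $\ell^2$. Otherwise we detect the case, and find $\ell$ within a factor 2, by $O(\kappa(m))$ squarings. We then replace Definition 6 and Theorem 11 by
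$$\xi_i=\lfloor\log_2v_i\rfloor,\qquad\pi_i=2^{p_i}.$$
By Theorem 2 every vertex now has a code, with $Q=O(N(\ell+\log N))$. The conclusion of Theorem 11 holds, and no restart occurs. Since $\log Q=m^{O(1)}$, the operation bounds are unchanged.

By Theorem 7 each $\pi_i$ has $O(NQ)$ bits. The remaining numbers come from Gaussian elimination, from ratio tests, and from compositions of $O(N)$ linear maps with entries of polynomial length. They too have polynomial length. ∎

## 5. EXAMPLES

**Example 1.** Let $P$ lie in the positive orthant, and let $f(x)$ be the positive root $t$ of $\sum_{j=1}^nx_jt^{-j}=1$. Thus $f-1$ is the internal rate of return of the payments $x$ on a unit investment. The sign of $f(x)-t$ is that of $\sum_jx_jt^{-j}-1$, so $f$ satisfies Definition 1 and Theorem 13 applies.

If $n\ge3$ and $P$ has interior, the normals of the level hyperplanes span $R^n$. So $f$ is not a monotone function of a linear fractional function. Distinct level hyperplanes also meet outside $P$, so $f$ has no extension to $R^n$ of the kind required in [21].

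**Example 2.** Almost-convexity cannot be weakened to quasi-convexity. On $[0,1]^n$, let $f$ equal 0 at one unknown vertex and 1 elsewhere. This function is quasi-convex and quasi-concave. Each comparison examines at most two vertices, so a deterministic algorithm needs at least $2^{n-1}$ comparisons in the worst case.

**Example 3.** Quasi-concavity cannot be omitted. The functions $|x-\theta|$ on $[0,1]$ are almost-convex and have uncountably many different minimizers. A deterministic algorithm that stops after finitely many comparisons has only countably many possible outputs.
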